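# Near-Optimal H-Infinity Model Order Reduction in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

A deterministic algorithm is given which takes a stable LTI system and an order $m$, and returns a stable model of order at most $m$ whose H-Infinity error is within a factor $1+\varepsilon$ of the optimum. For a fixed number of inputs and outputs, the running time is $\exp O(\log^3(L/\varepsilon))$, where $L$ is the length of the input. No extra states are used, and nothing is assumed about damping or gaps between Hankel singular values. Exact minimization is known to be NP-hard even for scalar systems. The same method fits a stable scalar model to a finite segment of a unit sample response, as well as any model of that order with gain at most $\Gamma$, up to an additive error $\varepsilon\Gamma$. It also finds controllers of prescribed order which nearly attain any achievable coprime factor stability margin $\beta$, in time quasi-polynomial in $L/(\beta\varepsilon)$ for a fixed number of inputs and outputs.

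**Key Words:** optimal model reduction, H-Infinity norm, approximation schemes, dynamic programming.

## 1 Introduction

This section reviews what is known about norm minimization under an order constraint, and outlines the approach taken here.

### Approximation under an order constraint

Given a stable transfer matrix $H$, one would like to minimize $\|H-R\|_\infty$ over stable $R$ of order at most $m$. By the small gain theorem, this error decides whether $R$ can replace $H$ in a feedback loop. The order constraint is not convex, and the exact reformulations of the problem [8, 12] are not convex either.

### Hankel model reduction and convex relaxations

The tractable methods change the objective. The theory of Adamyan, Arov, Krein and Glover [1, 6] minimizes the Hankel norm, which amounts to subtracting an arbitrary anti-stable term from the error. For scalar systems, Megretski [13, 14] showed that the problem stays tractable when the poles of that term must mirror those of $R$. Removing the term then gives an H-Infinity error within a factor $O(m)$ of the optimum [15]. These methods have no parameter which drives the factor to 1.

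### Exact minimization

Ghane and Hassibi [5] recently proved that exact H-Infinity model reduction is NP-hard for scalar systems. They also gave an exact decision procedure whose cost, for a system of order $n$, grows as $(n+m)^{O(m)}$. Their hardness proof uses exponentially small differences in the error, and they leave approximability open. I know of no earlier algorithm which attains the factor $1+\varepsilon$ at order $m$ in time subexponential in $m$.

Theorem 1 below does so in quasi-polynomial time, for any fixed number of inputs and outputs. Thus even the factor $1+1/L$ is not NP-hard to attain for such systems, unless all of NP has quasi-polynomial algorithms. The algorithm is not polynomial in general, and its constants are too large for practical use.

### Finite length segments

The paper [14] asks for efficient minimization of a norm of the error on the first samples of a unit sample response. It introduces a discrete Fourier norm, and minimizes it with an anti-stable term added to the model. Theorem 2 treats the same norm without that term, up to an additive error, against competitors of bounded gain.

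### Order as a winding number

The proof has two parts. First, the order constraint is replaced by pointwise relations between a few *bounded* analytic functions, together with a bound on a winding number. The functions remain bounded even when $H$ is exponentially larger than the optimal error. A winding number is unaffected by rounding, so no extra states appear. The subspace used here comes from the Ball–Helton approach to Hankel approximation [3], represented by a unitary rather than a $J$-unitary function.

What remains is a non-convex optimization over analytic functions, of the kind studied in [10]. It is solved by dynamic programming over frequency bands, because analyticity couples a band to the rest of the circle through polylogarithmically many bits. This part borrows shifted dissections from Arora [2], moment expansions from the fast multipole method [9], and the pruning of similar partial solutions from knapsack algorithms [11].

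## 2 Main Results

Three results are stated first. They are then derived from one optimization theorem, whose proof occupies the rest of the paper.

Transfer matrices are written in the delay variable $w=1/z$, as $F(w)=\sum_{t\ge0}F_tw^t$. *Stable* means real rational with no poles in $|w|\le1$, and *order* means McMillan degree. *Analytic* means analytic in $|w|<1$ and continuous in $|w|\le1$, with real Taylor coefficients. The derivative of $F$ is $F'$, and its pointwise adjoint on the unit circle is $F^*$. The Hankel matrix $(F_{i+l+1})_{i,l\ge0}$ has norm $\|F\|_H$ and singular values $\sigma_1(F)\ge\sigma_2(F)\ge\cdots$.

Systems are given by state space matrices with rational entries, and $L$ is the bit length of the input. All algorithms are deterministic, time is counted in bit operations, and the constants in $O(\cdot)$ are absolute. Throughout, $0<\varepsilon<1$.

### The basic model reduction problem

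Let $H,W_1,W_2$ be stable $d$-by-$d$ transfer matrices, where the weights satisfy $\|W_i\|\le1$ and $\|W_i^{-1}\|\le\omega$ on the unit circle. Let $m\ge1$ be less than the order of $H$, and put

$$\mathcal E=\inf\{\|W_1(H-R)W_2\|_\infty:\ R\text{ stable of order at most }m\}.$$

The unweighted problem has $W_i=I$ and $\omega=1$. Rectangular systems are padded with zeros, and continuous time systems are covered by the bilinear transform. Let $K\ge1$ be an integer such that

$$\|H'\|_\infty\le2^K\sigma_{m+1}(H),\qquad \|W_i'\|_\infty\le2^K.$$

Standard root separation bounds provide such a $K\le L^{O(1)}$.

**Theorem 1** *A stable $R$ of order at most $m$ with $\|W_1(H-R)W_2\|_\infty\le(1+\varepsilon)\mathcal E$ can be computed in time*

$$L^{O(1)}\exp O\big(d^2\log^3(2dm\omega K/\varepsilon)\big).$$

For a given $K$, the order of the original system enters only through the polynomial factor.

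### Finite segments and low order controllers

As in [14], let $\|y\|_{n,\infty}$ be the maximum of $|\sum_{t=0}^ny_tw^t|$ over the roots of $w^{n+1}=1$.

**Theorem 2** *Given scalar samples $h_0,\dots,h_n$, an order $1\le m\le n$, and $\Gamma>0$, one can compute in time $L^{O(1)}\exp O(\log^3(2m/\varepsilon))$ a stable system of order at most $m$ whose unit sample response $r$ satisfies*

$$\|h-r_{0:n}\|_{n,\infty}\le\|h-\hat h_{0:n}\|_{n,\infty}+\varepsilon\Gamma$$

*for every stable $\hat H=\sum\hat h_tw^t$ of order at most $m$ with $\|\hat H\|_\infty\le\Gamma$.*

No gain bound is claimed for the computed system.

Next, let $W_y^{-1}W_u$ be a left coprime factorization of a plant with $d$ inputs and outputs in total, where $W=[\,W_y\ \ {-W_u}\,]$ is stable of order $n$ and $\|W\|_\infty\le1$. Write a controller as a right coprime fraction $VY^{-1}$, and let $R=[Y;V]$, where the semicolon stacks blocks. The loop is stable exactly when $WR$ has a stable inverse. Its stability margin with respect to perturbations of $W$ is then $1/\|R(WR)^{-1}\|_\infty$ [7].

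**Theorem 3** *Let $1\le m\le n$ and $\beta>0$ be given. If some controller of order at most $m$ has margin at least $\beta$, then a controller of order at most $m$ with margin at least $(1-\varepsilon)\beta$ can be computed in time $\exp O(d^2\log^3(L/(\beta\varepsilon)))$.*

### Reduction to a pointwise cost

Let $\mathcal R(m,K)$ be the set of stable $d$-by-$d$ matrices of order at most $m$ with no poles in $|w|<1+2^{-K}$. The data of the general problem are integers $N\ge m\ge1$ and $K\ge1$, a model $G\in\mathcal R(m,K)$ with $\|G'\|_\infty\le2^K$, and a real cost $\varphi(\theta,E,Q)$. The cost is defined for $\theta\in[0,\pi]$ and complex $d$-by-$d$ matrices of norm at most 2, and has the following properties:

- It does not depend on $\theta$ within each of a given list of intervals, which have positive length, partition $[0,\pi]$, and end at multiples of $2^{-K}\pi$.
- $|\varphi(\theta,E_1,Q_1)-\varphi(\theta,E_2,Q_2)|\le\|E_1-E_2\|+\|Q_1-Q_2\|$.
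- It can be evaluated to any given number of digits in polynomial time.

Convexity is not required. Define

$$J(R,Q)=\sup_{\theta\in[0,\pi]}\varphi\big(\theta,(G-R)(e^{j\theta}),Q(e^{j\theta})\big).$$

Let $J_*$ be the infimum of $J$ over $R\in\mathcal R(m,K)$ and $Q\in\mathcal R(N,K)$ with $\|G-R\|_\infty\le1$ and $\|Q\|_\infty\le1$.

**Theorem 4** *In time $L^{O(1)}\exp O(d^2\log^3(2dNK/\varepsilon))$ one can compute a stable $R$ of order at most $m$ such that, for some analytic $Q$,*

$$\|G-R\|_\infty\le1+\varepsilon,\qquad\|Q\|_\infty\le1+\varepsilon,\qquad J(R,Q)\le J_*+\varepsilon.$$

### Four standard facts

**(F1) Hankel approximation** [1, 6]. For stable $F$, the minimum of $\|F-R\|_H$ over stable $R$ of order at most $m$ is $\sigma_{m+1}(F)$. Given a rational $\eta>\sigma_{m+1}(F)$, such an $R$ with $\|F-R\|_H\le2\eta$ can be computed in polynomial time.

For the bit complexity, apply Glover's formulas at a rational level in $[\eta,3\eta/2]$ which is not a singular value. They use only rational arithmetic. The poles of the result are exponentially separated from the circle at worst, so polynomially many digits suffice to extract its stable part.

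**(F2) Dilation.** Write $F_s(w)=F(sw)$ for $0<s<1$. This operation preserves order and does not increase the H-Infinity norm, and $\|F-F_s\|_\infty\le(1-s)\|F'\|_\infty$. For analytic $F$ and $s=1-2^{-k}$,

$$\|F'(w)\|\le\frac{\|F\|_H}{1-|w|^2},\qquad\|F_s-F(0)\|_\infty\le k\|F\|_H.\tag{1}$$

The first bound follows from $F'(w)=\sum_{i,l\ge0}w^iF_{i+l+1}w^l$, and the second by integrating it.

**(F3) Bernstein's inequality** [4]. If a scalar rational function $f$ of degree at most $n$ has all its poles at distance at least $a\in(0,1]$ from the unit circle, then $\|f'\|_\infty\le3n\|f\|_\infty/a$.

**(F4) Step approximation.** Let $F$ have $O(d^2)$ rational entries, each of degree at most $n$ and of modulus at most 2 on the circle. Split $[0,\pi]$ into $M$ equal cells, and suppose that each entry of $F(e^{j\theta})$ varies by at most $\delta/10$ on each cell. Then $F$ is entrywise within $3\delta/10$ of a function which is constant on cells, has entries in $(\delta/10)(\mathbf Z+j\mathbf Z)$, and has $O(d^2n/\delta)$ jumps.

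To see this, scan the cells. Keep the current value while it is within $\delta/5$ of $F$ at the cell's midpoint, and otherwise switch to the nearest lattice value. Between switches, some entry moves by at least $\delta/10$. The total variation of an entry is $O(n)$, because its real and imaginary parts, unless constant, take each value at most $2n$ times.

With accuracy $\delta$ in place of $3\delta/10$, such a function can be computed by root isolation and bisection, in time polynomial in the length of $F$, $\log M$ and $1/\delta$.

### Proofs of Theorems 1–3

**Proof of Theorem 1.** Let $\sigma=\sigma_{m+1}(H)$. Find a rational $\hat\sigma\in(\sigma,2\sigma]$, and scale $H$ so that $40\omega^2K\hat\sigma=1$. By (F1), compute $R_1$ of order at most $m$ with $\|H-R_1\|_H\le4\sigma$. Put

$$G=(R_1)_s+H(0)-R_1(0),\qquad s=1-2^{-K}.$$

Then $G\in\mathcal R(m,K)$, and (F2) gives $\|G'\|_\infty\le5\sigma2^K$ and $\|H-G\|_\infty\le5K\sigma\le1/(8\omega^2)$. Hence $\sigma/\omega^2\le\mathcal E\le1/(8\omega^2)$, and

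$$\varepsilon_1:=\varepsilon/(800\omega^4K)\le\varepsilon\mathcal E/10.$$

Take $R_0$ of order at most $m$ with weighted error at most $\mathcal E+\varepsilon_1$. Then $\|H-R_0\|_\infty\le1/4$. For a suitable $K_1=K+O(\log(d/\varepsilon_1))$, dilation by $s_1=1-2^{-K_1}$ changes each of $H,W_1,W_2$ by at most $\varepsilon_1/3$. So $(R_0)_{s_1}\in\mathcal R(m,K_1)$ has weighted error at most $\mathcal E+2\varepsilon_1$, and lies within distance 1 of $G$.

Use the cost $\|W_1(H-G+E)W_2\|$, with $W_1$, $W_2$ and $H-G$ replaced by step functions of norm at most 1. By (F4), this can be done on the grid of step $2^{-K_1}\pi$ while changing the cost by at most $\varepsilon_1$. Then $J_*\le\mathcal E+3\varepsilon_1$. Theorem 4, with parameters $N=m$, $K_1$, $\varepsilon_1$, returns a model with weighted error at most $\mathcal E+5\varepsilon_1$. ∎

**Proof of Theorem 2.** We use the observation of [14, Theorem 2]. For $\hat H=D+wC(I-wA)^{-1}B$, the function

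$$\mathcal L\hat H=\hat H-\sum_{t\ge0}\hat h_{t+n+1}w^t=D-CA^nB+wC(I-A^{n+1})(I-wA)^{-1}B$$

agrees with $\sum_{t=0}^n\hat h_tw^t$ whenever $w^{n+1}=1$. Since $I-A^{n+1}$ is invertible, $\mathcal L$ is a bijection of the stable systems of order at most $m$, and can be inverted in polynomial time.

The Lebesgue bound for partial sums of Fourier series gives $\|\mathcal L\hat H\|_\infty\le c_n\|\hat H\|_\infty$, with an integer $c_n=O(\log(2n))$. Scale the data so that $\Gamma=1/c_n$, and put $\varepsilon_1=\varepsilon\Gamma/3$.

Dilation changes $\hat h_{0:n}$ by at most $n^2(1-s)\Gamma$ in the norm $\|\cdot\|_{n,\infty}$. Choose $1-s=\varepsilon/(3n^2)$, so that this change is at most $\varepsilon_1$. By (F3), there is $K=O(\log(2n/\varepsilon))$ such that $\mathcal L\hat H_s$ lies in $\mathcal R(m,K)$ and varies by at most $\varepsilon_1$ on each cell of length $2^{-K}\pi$. We may also assume that each cell contains at most one sampling point.

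Take $G=0$. On the cell containing a sampling point $w_i$, let $\varphi=|E+\sum h_tw_i^t|$, and elsewhere let $\varphi=0$. Then $J_*\le\|h-\hat h_{0:n}\|_{n,\infty}+2\varepsilon_1$ for every competitor $\hat H$. Apply Theorem 4 with $N=m$ and accuracy $\varepsilon_1$, and return $\mathcal L^{-1}R$. The factor $\exp O((\log\log(4n))^3)$ in the running time is absorbed by $L^{O(1)}$. ∎

**Proof of Theorem 3.** A controller of order at most $m$ has a normalized coprime factorization, that is, one with $R^*R=I$ and $R$ of order at most $m$. If its margin is at least $\beta$, then $Q=\beta(WR)^{-1}$ is stable of order at most $n+m$, with $\|Q\|_\infty\le1$ and $WRQ=\beta I$.

Let $\varepsilon_1$ be a small constant multiple of $\beta\varepsilon$. For $s=1-2^{-K}$ and a suitable $K\le L^{O(1)}$, we have $\|WR_sQ_s-\beta I\|_\infty\le\varepsilon_1$.

Apply Theorem 4 with $G=0$, $N=n+m$, accuracy $\varepsilon_1$, and cost $\|WEQ+\beta I\|/4$. Here $W$ is replaced by a step approximation of accuracy $\varepsilon_1$, and $E,Q$ stand for corner blocks of the appropriate sizes. The resulting $R,Q$ have norms at most $1+\varepsilon_1$, and $\|WRQ-\beta I\|_\infty=O(\varepsilon_1)$. Add a constant of norm at most $\varepsilon_1$ to $R=[Y;V]$, if necessary, to make $Y(0)$ invertible.

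Now $WR$ has the stable inverse $Q(WRQ)^{-1}$, and

$$\|R(WR)^{-1}\|_\infty\le\frac{1+O(\varepsilon_1)}{\beta-O(\varepsilon_1)}\le\frac1{(1-\varepsilon)\beta}.$$

The controller $VY^{-1}$ has order at most that of $R$. ∎

### Proof of Theorem 4

The model $G$ can be exponentially large, so relations involving $G$ itself cannot be tested at low precision. The first step replaces it by a unitary function. Put

$$\Omega=\begin{bmatrix}I&0\\G^*&I\end{bmatrix}.$$

**Theorem 5** *One can compute in polynomial time a real rational $2d$-by-$2d$ matrix $U$, unitary on the circle, such that $\Omega^{-1}U$ and $U^*\Omega$ are stable of order at most $m$, with poles among those of $G$. The degree of $U$ is at most $2m$, and its poles are among those of $G$ and their reflections in the circle.*

**Proof.** In the variable $p=(1-w)/(1+w)$, take a minimal realization $G=D+C\Phi B$, where $\Phi=(pI-A)^{-1}$ and $A$ is Hurwitz. We may assume $D=0$, since $D$ only multiplies $\Omega$ on the right by an invertible constant. The Lyapunov equations for the Gramians $P_c,P_o$ give, on the imaginary axis,

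$$\Phi BB^T\Phi^*=\Phi P_c+P_c\Phi^*,\qquad\Phi^*C^TC\Phi=\Phi^*P_o+P_o\Phi.$$

Since $I+P_cP_o$ is invertible, there are unique $B_1,B_2$ with

$$B_2-P_oB_1=[\,C^T\ \ 0\,],\qquad B_1+P_cB_2=-[\,0\ \ B\,].$$

Set $U=I+[\,C\Phi B_1;\ B^T\Phi^*B_2\,]$. Multiplying out, the terms containing $\Phi^*$ cancel:

$$\Omega^{-1}U=I+[\,C;\ -B^TP_o\,]\Phi B_1,\qquad U^*\Omega=I+B_2^T\Phi[\,P_cC^T\ \ B\,].$$

Their product $U^*U$ is stable and Hermitian on the axis, hence constant. Its value at $p=\infty$ is $I$. ∎

The order constraint will be expressed by the conditions

$$X^*X=I,\qquad UZ=\begin{bmatrix}X\\E^*X\end{bmatrix}\quad\text{on the unit circle},\tag{2}$$

$$\operatorname{wind}\det X\le m.\tag{3}$$

**Theorem 6** *(a) If $R$ is stable of order at most $m$ and $E=G-R$, then (2), (3) hold for some stable $X,Z$ of order at most $2m$, with poles among those of $G$ and $R$.*

*(b) Let $E,Z$ be analytic, with $\|E\|_\infty\le2$, and let $X$ be continuous on the circle. If both equations (2) hold up to errors of norm at most $\eta\le1/4$, and (3) holds, then $\sigma_{m+1}(G-E)\le6\eta$.*

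**Proof.** (a) Take a minimal realization $R=D+wC(I-wA)^{-1}B$ with $A^TA+C^TC=I$. Choose $[B_0;D_0]$ completing $[A;C]$ to an orthogonal matrix. Then $X=D_0+wC(I-wA)^{-1}B_0$ is inner of order at most $m$, which gives (3). Using $C^TD_0=-A^TB_0$, one finds

$$R^*X=D^TX+B^T(I-wA)^{-1}B_0.$$

Thus $[X;-R^*X]$ is stable of order at most $m$, and $Z=U^*\Omega[X;-R^*X]$ satisfies (2).

(b) The function $[X_1;Y_1]=\Omega^{-1}UZ$ is analytic, and $UZ=[X_1;\,G^*X_1+Y_1]$. Therefore

$$\|X_1-X\|_\infty\le\eta,\qquad\|(G-E)^*X_1+Y_1\|_\infty\le3\eta.$$

On the circle, $\|X_1^{-1}\|\le2$, and $\det X_1$ has the same winding number as $\det X$. So $X_1H^2$ has codimension at most $m$ in the vector Hardy space $H^2$. Let $P_-$ be the projection on negative powers of $w$. For $v=X_1v_0$ with $v_0\in H^2$,

$$\|P_-((G-E)^*v)\|_2\le3\eta\|v_0\|_2\le6\eta\|v\|_2.$$

The operator on the left is the adjoint of the Hankel matrix of $G-E$. ∎

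We next describe the discrete problem used to solve (2), (3). Fix integers $3\le\lambda\le k$ and $S\ge1$. Put $\delta=2^{-\lambda}$ and $M=2^k$, and assume $d^2\delta\le1/4$.

A *letter* is a tuple $(E,Q,X,Z)$ of matrices, with $5d^2$ entries in all, each in $(\delta/10)(\mathbf Z+j\mathbf Z)$ and of modulus at most 3. Distances between tuples are measured entrywise, in the maximum norm. A *word* $f$ assigns a letter to each unit cell of $[0,M)$. It is extended to $\mathbf R$ by $f(-u)=\overline{f(u)}$ and $f(u+2M)=f(u)$, and is viewed as a function of $w=e^{j\pi u/M}$. Its moving average over unit intervals is a continuous piecewise linear function, denoted by $\tilde f$.

Suppose $[0,M)$ is divided into $P$ intervals with integer endpoints, called *pieces*. Each piece has a set of allowed letters, all satisfying $\|X^*X-I\|\le1/2$. A word is *legal* if:

- it uses only allowed letters;
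- it has at most $S$ jumps in $(0,M)$;
- every jump of its extension has size at most $\delta$;
- the $X$ component of $\tilde f$ satisfies (3).

Along a jump, $\det X$ changes by a factor within $e^{2d^2\delta}-1<1$ of 1. The winding number is therefore defined, and is obtained by adding the principal arguments of these factors.

**Theorem 7** *There is an algorithm which either fails or returns a legal word $f$ with $\|P_-\tilde f\|_\infty=O(k^3\delta)$ entrywise. It does not fail if some legal word is uniformly within $\delta$ of an analytic function. It uses $P\exp O(d^2\lambda^2\log(2kS))$ operations and tests of whether a letter is allowed.*

The proof is given in the next subsection. To complete the proof of Theorem 4, take

$$\lambda=\lceil c\log(2dNK/\varepsilon)\rceil,\qquad k=K+\lambda+\lceil\log_2N\rceil+10,$$

with a large absolute constant $c$. This makes $dk^4\delta$ as small a multiple of $\varepsilon$ as needed. By (F3), the hypothesis of (F4) holds for every function whose entries are bounded by 2, have degree at most $2N$, and have poles at distance at least $2^{-K-1}$ from the circle. Let $S=O(d^2N/\delta)$ be the resulting bound on the number of jumps.

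Compute a step approximation of $U$ of accuracy $\delta$. Its jumps and the breakpoints of $\varphi$ define the pieces. Given a threshold $\gamma$, allow a letter if the equations (2) and the inequalities

$$\|E\|\le1,\qquad\|Q\|\le1,\qquad\varphi(\theta,E,Q)\le\gamma$$

hold with tolerance $20d\delta$. Here $U$ is replaced by its step approximation, and $\varphi$ is evaluated to accuracy $\delta$.

*The search succeeds when $\gamma>J_*$.* Take an admissible pair $R,Q$ with $J(R,Q)\le\gamma$, and form $(E,Q,X,Z)$ by Theorem 6(a). Since $U$ is unitary, $\|Z\|_\infty\le\sqrt2$. By (F4), this analytic tuple is within $3\delta/10$ of a word with at most $S$ jumps. The letters of that word are allowed, its jumps are smaller than $\delta$, and its winding number is that of $\det X$. Hence it is legal.

We know that $J(G,0)-2\le J_*\le J(G,0)$. Trying $O(1/\delta)$ thresholds in increasing order therefore produces a word $f$ for some $\gamma\le J_*+\delta$.

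*Recovering the model.* Put $\eta=dk^3\delta$, and let $(E,Q,X,Z)$ now denote the analytic function $\tilde f-P_-\tilde f$. Its components are within $O(\eta)$ of those of $f$ in operator norm. Theorem 6(b), applied to $E$, $Z$ and the $X$ component of $\tilde f$, gives

$$\sigma_{m+1}(G-E)=O(\eta).$$

To use (F1), we need a rational approximation of $E$. Let $\theta_\nu$ be the $O(S)$ corners of $\tilde f$, and let $g_\nu=O(M)$ be the increments of the slope of its $E$ component with respect to $\theta$. Integrating Fourier coefficients by parts gives

$$E(w)=E(0)-\frac1{2\pi}\sum_\nu g_\nu\operatorname{Li}_2(we^{-j\theta_\nu}),\qquad\operatorname{Li}_2(w)=\int_0^1\frac{w\ln(1/t)}{1-tw}\,dt.$$

The constant $E(0)$ is the mean of the $E$ component of $f$, and is rational. Gauss quadrature on dyadic intervals accumulating at 0 and 1 approximates the integral to within $2^{-q}$, uniformly in $|w|\le1$, with $O(q^2)$ nodes. After rounding, this gives a stable matrix within $\eta$ of $E$, in time polynomial in $d,S,k$.

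Now (F1) provides $R_1$ of order at most $m$ with $\|G-E-R_1\|_H=O(\eta)$. Return

$$R=(R_1)_s+G(0)-E(0)-R_1(0),\qquad s=1-2^{-2k}.$$

By (1), $\|G_s-E_s-R\|_\infty=O(k\eta)$. Also, $\|G-G_s\|_\infty\le2^{K-2k}\le\delta$.

The function $E_s$ is the Poisson average of $E$, and $E$ is within $O(\eta)$ of a function with Lipschitz constant $O(d\delta M)$ in $\theta$. The Poisson kernel has first absolute moment $O(\sqrt{1-s})=O(1/M)$, so $\|E-E_s\|_\infty=O(\eta)$.

Consequently $G-R$ and $Q$ are uniformly within $O(k\eta)=O(dk^4\delta)$ of the first two components of $f$. Since the letters of $f$ are allowed, the three inequalities of Theorem 4 follow. Both $\lambda$ and $\log(2kS)$ are $O(\log(2dNK/\varepsilon))$, which gives the running time. ∎

### Proof of Theorem 7

**Local tests of analyticity.** Let $\psi(v)=(1+jv)^{-\lambda-1}$ be the Cauchy wavelet, and put

$$Tf(x,y)=\int_{\mathbf R}f(x-yv)\psi(v)\,dv\qquad(y>0).$$

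The operator $T$ annihilates $e^{j\xi u}$ for $\xi\ge0$. For $\xi<0$, it multiplies this function by $2\pi t^\lambda e^{-t}/\lambda!$, where $t=|\xi|y$. Thus $T$ annihilates analytic functions. Since $\tilde f$ has an absolutely convergent Fourier series, we also have Calderón's formula

$$P_-\tilde f(x)=\frac\lambda{2\pi}\int_0^\infty T\tilde f(x,y)\,\frac{dy}y.\tag{4}$$

Let $T^\circ$ be the same integral as $T$, restricted to $|v|<2$. We have $\int(1+|v|)|\psi|=O(1)$. On $|v|\ge2$, both the supremum and the integral of $|\psi|$ are at most $\delta$. Hence $Tf-T^\circ f=O(\delta)$ for every word.

A *test* is a pair $(x,y)\in[0,M]\times[4,\lambda M]$. The value $T^\circ f(x,y)$ depends only on the restriction of $f$ to the *window*

$$\Delta(x,y)=(x-2y,x+2y)\cap(0,M).$$

Suppose that a legal word satisfies

$$T^\circ f(x,y)=O(k\delta)\quad\text{for all tests}.\tag{5}$$

For $x\in[0,M]$, split (4) into three ranges.

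- For $y<4$, the slope of $\tilde f$ is at most $\delta$, so $T\tilde f=O(\delta y)$. The contribution is $O(\lambda\delta)$.
- For $4\le y\le\lambda M$, use (5) and $|f-\tilde f|\le\delta$. The contribution is $O(\lambda k^2\delta)$.
- For $y>\lambda M$, use $t^\lambda e^{-t}/\lambda!\le2^\lambda e^{-t/2}$ at the frequencies $\xi=-\pi l/M$. The contribution is $O(\sum_{l\ge1}2^\lambda e^{-\pi\lambda l/2})=O(\delta)$.

Other values of $x$ follow by symmetry. It therefore suffices to find a legal word satisfying (5).

**Blocks.** Put $b=\lceil\log_2(8S(k+1))\rceil$ and $p=2^b+1$. The algorithm tries each shift $\alpha=-\lfloor aM/p\rfloor$, $0\le a<p$. Repeated bisection of the root $[\alpha,\alpha+2M)$ produces *blocks*, where a block of *level* $i$ has length $2^i$, $0\le i\le k+1$. A *fragment* on a block $I$ assigns letters to the cells of $I\cap[0,M)$. It is *flat* if it has no jump in the interior of $I$ at distance less than $2^{i-b}$ from an endpoint of $I$. This is automatic for $i\le b$.

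A given word with at most $S$ jumps is flat on all blocks for some shift. Indeed, fix a jump $u$ and a level $i>b$, and put $i_0=\min(i,k)$. Since $p$ is odd, $aM/p$ runs modulo $2^{i_0}$ through all multiples of $2^{i_0}/p$. The jump can violate flatness at level $i$ only if $u+aM/p$ is within $3\cdot2^{i_0-b}$ of a multiple of $2^{i_0}$. This happens for a fraction at most $7\cdot2^{-b}$ of the shifts. Summing over jumps and levels gives a fraction less than 1.

**Signatures.** The *signature* of a fragment on a block $I$ of level $i$ consists of the following data.

1. Its first and last letters, its number of jumps, and the total increment of $\arg\det X$ along it.
2. If it has jumps, the integer parts of the binary logarithms of the distances from each endpoint of $I$ to the nearest interior jump.
3. The moments
$$\frac1\ell\int_{I_0\cap[0,M)}f(u)\Big(\frac{u-u_0}\ell\Big)^r du,\qquad0\le r\le\lambda,$$
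with real and imaginary parts rounded to multiples of $\delta^2$. Here $I_0\subset I$ runs over the blocks of length $\ell\ge2^{i-b-5}$ at distance at most $32\ell$ from an endpoint of $I$, and $u_0$ is the center of $I_0$.

Given the end letters, the increment of the argument is specified by an integer of modulus at most $S$, namely the signed number of crossings of the negative axis. Item 3 involves $O(b)$ blocks, and hence $O(d^2\lambda b)$ numbers of $O(\lambda)$ bits each. So there are at most $\exp O(d^2\lambda^2b)$ signatures.

**Effect of a replacement.** Suppose that two words $f,g$ are flat and have equal signatures on every block of level $i$. We claim that

$$T^\circ(f-g)(x,y)=O(\delta)\tag{6}$$

whenever $\Delta=\Delta(x,y)$ is not contained in one block of level $i$.

Such a window contains an endpoint of every block of level $i$ that it meets. If $4y\le2^{i-b}$, then flatness and equality of the end letters give $f=g$ on $\Delta$.

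Otherwise, let $\ell$ be the largest power of 2 not exceeding $\min(2^i,y/4)$. Either $\ell=2^i$ or $\ell>y/8$. In both cases, every block $I_0$ of length $\ell$ meeting $\Delta$ occurs in item 3 for the block of level $i$ containing it. Unfolding the extension of the words expresses $T^\circ(f-g)$ as a sum of $O(y/\ell)$ integrals over such sets $I_0\cap[0,M)$. Each integrand is $f-g$ or its conjugate, multiplied by a truncation of $y^{-1}\psi(v_0\pm(u-u_0)/y)$ with real $v_0$.

Removing the truncation changes such an integral by $O(\delta\ell/y)$. In the strip $|\operatorname{Im}v|\le1/2$ we have $|\psi|\le2^{\lambda+1}$. By Cauchy's estimate and $\ell\le y/4$,

$$\psi\Big(v_0\pm\frac{u-u_0}y\Big)=\sum_{r\ge0}a_r\Big(\frac{u-u_0}\ell\Big)^r,\qquad|a_r|\le2^{\lambda+1-r}.$$

The terms with $r>\lambda$ sum to $O(\delta)$ on $I_0$. For $r\le\lambda$, the moments of $f-g$ are $O(\delta^2)$, while $\sum|a_r|=O(1/\delta)$. Each integral is therefore $O(\delta\ell/y)$, which proves (6).

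**The algorithm.** The *owner* of a test is the smallest block containing its window. The window contains the midpoint of its owner. A test whose owner has level $i$ is *checked* if $y>2^{i-b-3}$. Let $c_0$ be a sufficiently large absolute constant.

A table of fragments is built for each block meeting $[0,M)$. At level 0 it lists the allowed letters. In the first and last cells, only letters within $\delta$ of their conjugates are kept.

At level $i\ge1$, form all concatenations of entries from the tables of the two halves, a half outside $[0,M)$ contributing the empty fragment. For each concatenation, estimate to within $\delta$ the supremum of $|T^\circ f|$ over the checked tests owned by the block. Discard the concatenation in any of these cases:

- it has a jump larger than $\delta$, or more than $S$ jumps;
- it is not flat;
- the estimate exceeds $c_0(i+1)\delta$.

Of the remaining fragments, keep one for each signature. Finally, return an entry of the root table which satisfies (3), if there is one for some shift.

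**Correctness of the output.** A returned word is legal, and its restriction to every block is an entry of that block's table. So (5) holds for the checked tests. For an unchecked test, both halves of the owner are flat, and the only possible jump in the window is at the owner's midpoint. The extension of $f$ then has at most three jumps in $(x-2y,x+2y)$. Since $\int\psi=0$, this gives $T^\circ f=O(\delta)$. Thus (5) holds for all tests.

**Existence of an output.** Let $f^{(0)}$ be a legal word within $\delta$ of an analytic function. Then $|T^\circ f^{(0)}|\le c_0\delta$ for all tests. Choose a shift for which $f^{(0)}$ is flat on all blocks. We construct legal words $f^{(i)}$ with three properties:

- the restriction of $f^{(i)}$ to each block of level $i$ is in that block's table;
- $f^{(i)}$ is flat on all blocks of higher level;
- $|T^\circ f^{(i)}|\le c_0(i+1)\delta$ for all tests whose owners have level greater than $i$.

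These hold for $i=0$. Given $f^{(i-1)}$, its restriction to any block of level $i$ is one of the concatenations considered, and it is not discarded. Replace each such restriction by the table entry with the same signature, and call the result $f^{(i)}$. Item 1 of the signature preserves legality, and (6) gives the third property.

For the second property, flatness at a higher level requires that there be no jumps in certain open intervals of length $2^e$ adjacent to block endpoints. If $e\ge i$, such an interval is made up of blocks of level $i$ on which the word is constant, and these fragments are unchanged. If $e<i$, the requirement is preserved by item 2.

Thus the legal word $f^{(k+1)}$ is in the root table.

**Running time.** There are exponentially many blocks, but few different tables. Blocks of one level whose closures lie in the interior of the same piece have the same allowed letters and the same tests, up to translation. They can share one table. At most $2(P+1)$ other blocks of that level meet $[0,M)$. Hence $O(Pk)$ tables suffice for each shift. Each has at most $\exp O(d^2\lambda^2b)$ entries, stored as lists of at most $S$ jumps.

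It remains to account for the estimates. A checked test owned by a block of level $i$ has $x$ in the closure of the block. It also has $2^{-b-3}<y/2^i\le\lambda$, because its window has length at least $\min(2y,M)$. These tests form a union of boundedly many polygons, on which $T^\circ f$ has Lipschitz constant $O(\lambda2^b)$ in the variables $(x/2^i,y/2^i)$. A rational net of size polynomial in $2^b/\delta$ therefore suffices. At its points, $T^\circ f$ is computed exactly, since $\psi$ has a rational antiderivative.

As $b=O(\log(2kS))$, multiplying by the number of shifts gives the stated bound. ∎
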